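\documentclass[a4paper]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage{times}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\title{Additive Hazard Rates of Competing Risks from Occurrences Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hazard rate is normally estimated by dividing occurrences by exposure. This paper shows that for two or more competing risks with additive hazards the occurrences are typically enough. We observe the time, covariates and cause of each event, and nothing about the population at risk. The exposure is common to all causes and has a density bounded away from zero and infinity, but is otherwise arbitrary. We characterise the continuous positive additive hazards that such data determine stably up to a single constant. It suffices that three coordinates, of which time may be one, act on the causes in pairwise non-proportional ways. No cause has to be free of covariate effects. If the hazards are stably determined and twice continuously differentiable, a smooth backfitting estimator recovers the components at the rate $n^{-2/5}$ in any fixed dimension, with a normal limit and oracle variance at almost every point. For smooth hazards with interactions we prove a dichotomy. If some coordinate occurs in every maximal term of the model, no hazard is identified. Otherwise an open and dense set of hazards is stably identified and can be estimated at the usual rate for the largest term.
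\end{abstract}

\section{Introduction}

This paper studies marker dependent hazards when the population at risk is not observed. \citet{BHMN} introduced smooth backfitting for the additive hazard model
\[
\alpha(t,z)=\alpha^*+\alpha_0(t)+\alpha_1(z_1)+\dots+\alpha_d(z_d)
\]
and showed that each component can be estimated at the one-dimensional rate under censoring and truncation. Their estimator is built from smoothed occurrences and smoothed exposures. The exposure is the expensive part. It requires knowing who was at risk, when, and with which covariate values, including everybody who never had an event. A register of deaths, failures or adverse reactions does not contain this information. Even in a cohort, the recorded exposure is the wrong denominator if events are reported selectively or if risk is multiplied by an unobserved frailty.

Our aim is to show that the additive structure can replace the exposure as soon as events come in at least two types. The cause-specific occurrences are $O^k=\alpha^kE$, so the exposure $E$ cancels from
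\[
O^1/O^2=\alpha^1/\alpha^2 .
\]
For multiplicative hazards, as in \citet{HMMN}, the components cannot be recovered from this ratio. Multiplying every cause by the same function of one covariate preserves both the model and the ratio. Additive functions behave differently: a ratio of two of them determines its numerator and its denominator, up to a common constant, outside a short list of exceptions.

We prove three results. In all of them the dimension is fixed, the hazards are positive, and the exposure is the same for all causes and bounded away from zero and infinity. No smoothness or structure of the exposure is assumed.

Theorem \ref{thm:id} lists the exceptions. Continuous additive hazards are stably identified unless the mix of causes is constant on some coordinate slice, or only two coordinates matter and their component curves lie on a common conic.

Theorem \ref{thm:sbf} treats stably identified hazards with two continuous derivatives. Two linear least squares problems, the second a smooth backfitting projection, give an estimator that is uniformly equivalent to an oracle smoother. It is asymptotically normal with the rate $n^{-2/5}$ that \citet{BHMN} obtain with full exposure data. It also recovers the covariate distribution of the unobserved exposure.

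Theorem \ref{thm:int} shows that the phenomenon does not depend on exact additivity. In a model that is a sum of smooth interaction terms, the exposure can generically be dispensed with if and only if no coordinate is shared by all maximal terms. Omitting the single interaction of highest order is already enough.

The paper is theoretical. The next section places the results in the literature, and all three theorems are proved in the appendix.

\section{Hazards without exposure and related literature}

Additive hazards go back to \citet{Aalen} and smooth backfitting to \citet{MLN}. The projection in Section \ref{sec:sbf} follows that paper and \citet{BHMN}. Its use as a scoring step for a likelihood follows \citet{YPM}. In-sample forecasting \citep{LMNP} also works without exposure data, but its target is the occurrence density, which is assumed to be multiplicative.

Epidemiology has a long tradition of analysing events without denominators. In proportional mortality studies a relative risk is obtained from a reference cause that is assumed to be unaffected by the risk factor \citep{MW}. Test-negative designs rest on a similar restriction; see \citet{Boyer} for a recent treatment. Case-only studies assume independent risk factors and recover multiplicative interactions but not main effects \citep{PWT}. We assume neither a reference cause nor independence, and we recover the effects of all covariates on all causes.

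The price is a structural assumption. Identification through a parametric form has been used for presence-only data \citep{LK}, where it has been criticised as fragile \citep{HF}. Here the components are nonparametric and the inverse problem satisfies a Lipschitz bound. The additive scale nevertheless remains an assumption that the data can only partly check, see Remark \ref{rem:mis}.

The closest mathematical precedents come from two other fields. Recovering several signals in a known finite-dimensional subspace from their products with one unknown gain is called blind calibration \citep{LLB}. Our pilot estimator uses the cross-multiplication device of \citet{XLTK} for blind channel identification. Secondly, with two causes and two coordinates our uniqueness question is that of infinitesimal rigidity of a complete bipartite framework in the plane. The conic in Theorem \ref{thm:id} is the obstruction found there by \citet{BR}, see also \citet{Whiteley}. We are not aware of earlier results that identify or estimate nonparametric additive hazards under an unrestricted and unobserved exposure.

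\section{The additive hazard model with unobserved exposure}\label{sec:model}

Fix $d\ge1$ and a number of causes $q\ge2$. Each individual has a predictable covariate process $Z$, and we write $X(t)=(t,Z(t))\in\X=[0,1]^{d+1}$, with coordinates numbered $0,\dots,d$. Individuals are \textit{i.i.d.}\ and have at most one recorded event. The process counting recorded events of cause $k$ has intensity
\begin{equation}\label{eq:intensity}
\lambda^k(t)=\alpha^k(X(t))\,Y(t),\qquad k=1,\dots,q .
\end{equation}
The process $Y\ge0$ is predictable and unobserved. It may be the product of an at-risk indicator, a frailty and a reporting probability, all depending on the covariates. It must not depend on $k$. The exposure $E$ is defined by $\int\psi E\dd x=\mathbb E\int_0^1\psi(X(t))Y(t)\dd t$ for bounded $\psi$.

For $a,b\in\R^q$ let $a^+=\sum_ka^k$, and let $a\wedge b$ be the exterior product, with entries $a^kb^{k'}-a^{k'}b^k$ for $k<k'$. It vanishes exactly when $a$ and $b$ are parallel. We write $\|\cdot\|$ for the $L^2$ norm with respect to Lebesgue measure.

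\begin{description}
\item[A1] The density $E$ exists and $0<\inf_\X E\le\sup_\X E<\infty$.
\item[A2] The function $\alpha=(\alpha^1,\dots,\alpha^q)^T:\X\to(0,\infty)^q$ is continuous, $\int\alpha^+\dd x=1$, and
\[
\alpha(x)=\alpha^*+\sum_{j=0}^d\alpha_j(x_j),\qquad \int_0^1\alpha_j(u)\dd u=0 .
\]
\end{description}
The condition $\int\alpha^+=1$ fixes a constant that can always be moved into $Y$. Hazard ratios do not depend on it.

The data are the $n$ event records $(X_i,D_i)$. Here $X_i$ is the value of $X$ at the event, and $D_i\in\R^q$ is the unit vector indicating its cause. By \eqref{eq:intensity}, an individual produces a record of cause $k$ in a set $B$ with probability $\int_B\alpha^kE$. Given their number, the records are therefore \textit{i.i.d.}, with
\begin{equation}\label{eq:law}
X_i\sim p=\frac{\alpha^+E}{\int\alpha^+E},\qquad
\mathbb E[D_i\mid X_i=x]=\pi(x)=\frac{\alpha(x)}{\alpha^+(x)} .
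\end{equation}
Only \eqref{eq:law} is used below. Since $E$ is free, two hazards are observationally equivalent exactly when they have the same cause mix $\pi$.

We call $\alpha$ \emph{identified} if no other function satisfying A2 has the same cause mix. We call it \emph{stable} if, for some $C<\infty$,
\begin{equation}\label{eq:stable}
\|\beta\|\le C\,\|\alpha\wedge\beta\|\qquad\text{for all additive }\beta\in L^2(\X,\R^q)\text{ with }\textstyle\int\beta^+=0 .
\end{equation}
Stability is a quantitative form of identification. If $\beta$ satisfies A2 and $\pi_\beta=\beta/\beta^+$, then \eqref{eq:stable} applied to $\beta-\alpha$ gives
\begin{equation}\label{eq:lip}
\|\beta-\alpha\|\le C\,\|\alpha^+\beta^+\|_\infty\,\|\pi_\beta-\pi\| .
\end{equation}

Coordinate $j$ is \emph{active} if $\alpha_j\not\equiv0$. A slice $\{x:x_j=u\}$ is \emph{flat} if $\pi$ is constant on it. There is a \emph{flat interval} if, for some $j$, this holds for all $u$ in an interval of positive length. Finally, $\alpha$ is \emph{conic} if the following three conditions hold: exactly two coordinates $j,l$ are active; the values of $\alpha$ span a plane; and some non-zero polynomial of degree at most two on this plane vanishes on both curves $\alpha^*+\alpha_j(\cdot)$ and $-\alpha_l(\cdot)$.

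\begin{theorem}[Identification without exposure]\label{thm:id}
Assume A1 and A2.
\begin{enumerate}
\item[(a)] The hazard $\alpha$ is stable if and only if it has no flat slice and is not conic.
\item[(b)] If $\alpha$ is not conic, it is identified if and only if it has no flat interval. If $\alpha$ is conic and has no flat slice, it is not identified.
\end{enumerate}
\end{theorem}

Appendix \ref{app:id} contains the proof.

\begin{remark}\label{rem:three}
If a slice in coordinate $j$ is flat, then all increments $\alpha_l(u)-\alpha_l(u')$ with $l\ne j$ are parallel to one vector. Hence $\alpha$ is stable whenever three coordinates have increments that are pairwise non-parallel. Two causes, time and two covariates are enough for this.
\end{remark}

\begin{remark}\label{rem:mis}
Small departures from additivity have small consequences at the population level. Suppose that the true hazard $\gamma$ satisfies $\|\gamma-\alpha\|_\infty\le\varepsilon$ for a stable additive $\alpha$. For small $\varepsilon$, inequality \eqref{eq:stable} holds with the observable $\pi_\gamma$ in place of $\alpha$ and a constant depending only on $\alpha$. So $\|\pi_\gamma\wedge\beta\|$ has a unique minimiser among additive $\beta$ with $\int\beta^+=1$, and its distance from $\alpha$ is $O(\|\pi_\gamma\wedge\alpha\|)=O(\varepsilon)$. On the other hand, event records can never distinguish $\alpha$ from a non-additive hazard $w\alpha$ with a scalar function $w$.
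\end{remark}

\section{The smooth backfitting estimator without exposure}

\subsection{A pilot estimator via least squares}

The likelihood of \eqref{eq:law} is not concave in $\alpha$. However, the relation $\mathbb E[D_i\wedge\alpha(X_i)\mid X_i]=0$ is linear in $\alpha$, and it yields an explicit starting value.

Divide $[0,1]$ into $J$ equal cells. Let $\mathcal S$ be the space of additive $\R^q$-valued functions whose components are continuous and linear on each cell. Let $\mathcal T$ be the span of the real functions on $\X$ that depend on two coordinates only and are polynomials of degree at most two in each of them on each product of cells. With an orthonormal basis $(\psi_\nu)$ of $\mathcal T$ in $L^2(\X)$, put
\begin{equation}\label{eq:pilot}
\tilde\alpha=\argmin_{\beta\in\mathcal S,\ \int\beta^+=1}\ \sum_\nu\Big|\frac1n\sum_{i=1}^n\psi_\nu(X_i)\,D_i\wedge\beta(X_i)\Big|^2 .
\end{equation}

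\subsection{The local linear smooth backfitting estimator as projection}\label{sec:sbf}

For $a\in(0,\infty)^q$, the Fisher information of one multinomial trial with probabilities $a/a^+$ is
\[
W(a)=\frac1{a^+}\diag\Big(\frac1{a^1},\dots,\frac1{a^q}\Big)-\frac{\mathbf 1\mathbf 1^T}{(a^+)^2}.
\]
This matrix is positive semidefinite with null space $\R a$. We write $|b|_W^2=b^TWb$. Under the assumptions below $\tilde\alpha$ is positive with probability tending to one. On that event we define weights $\tilde W_i=W(\tilde\alpha(X_i))$ and responses $R_i=\tilde\alpha^+(X_i)D_i$. Otherwise the estimator may be defined arbitrarily.

For a kernel $K$, a bandwidth $h$ and $y,u\in[0,1]$, set
\[
K_h(y,u)=\frac{K((u-y)/h)}{\int_0^1K((u-y')/h)\dd y'},\qquad
U(y,u)=\Big(\Id,\ \frac{u-y}{h}\,\Id\Big)\in\R^{q\times2q}.
\]
We abbreviate $K_{ij}(y)=K_h(y,X_{ij})$ and $U_{ij}(y)=U(y,X_{ij})$. Let $\mathcal H$ be the Hilbert space of tuples $\theta=(\theta_0,\dots,\theta_d)$, where $\theta_j=(f_j,g_j)\in L^2([0,1],\R^{2q})$ consists of a level and a scaled slope. The estimator $\hat\theta$ minimises
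\begin{equation}\label{eq:crit}
\frac1n\sum_{i=1}^n\int_\X\Big|R_i-\sum_{j=0}^dU_{ij}(x_j)\theta_j(x_j)\Big|^2_{\tilde W_i}\prod_{j=0}^dK_{ij}(x_j)\dd x
\end{equation}
over $\mathcal H$, subject to
\begin{equation}\label{eq:constr}
\textstyle\int f_0^+=1,\qquad\int f_j=0\quad(j=1,\dots,d).
\end{equation}
Define the one- and two-dimensional kernel sums
\begin{align*}
\hat O_j(y)&=\frac1n\sum_iK_{ij}(y)U_{ij}(y)^T\tilde W_iR_i,\qquad
\hat M_j(y)=\frac1n\sum_iK_{ij}(y)U_{ij}(y)^T\tilde W_iU_{ij}(y),\\
\hat S_{jl}(y,y')&=\frac1n\sum_iK_{ij}(y)K_{il}(y')U_{ij}(y)^T\tilde W_iU_{il}(y').
\end{align*}
The first order conditions are the backfitting equations
\begin{equation}\label{eq:backfit}
\theta_j(y)=\hat M_j(y)^{-1}\Big\{\hat O_j(y)-\sum_{l\ne j}\int\hat S_{jl}(y,y')\theta_l(y')\dd y'-\binom{\ell_j}{0}\Big\}.
\end{equation}
The constants $\ell_0\in\R\mathbf 1$ and $\ell_1,\dots,\ell_d\in\R^q$ are chosen so that $\theta_j$ meets its constraint in \eqref{eq:constr}. The procedure can be summarised in three steps.
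\begin{enumerate}
\item Compute $\tilde\alpha$ from \eqref{eq:pilot}, and then $\hat O_j$, $\hat M_j$ and $\hat S_{jl}$.
\item Start from any $\theta$ satisfying \eqref{eq:constr}. Update $\theta_0,\dots,\theta_d$ cyclically by \eqref{eq:backfit} until convergence.
\item Return $\hat\alpha(x)=\sum_j\hat f_j(x_j)$ and the centred components $\hat\alpha_j=\hat f_j-\int\hat f_j$.
\end{enumerate}

\subsection{Asymptotic properties of the smooth backfitting estimator}

We need three further conditions.
\begin{description}
\item[A3] The hazard $\alpha$ is twice continuously differentiable, has no flat slice and is not conic.
\item[A4] The kernel $K$ is a symmetric probability density with support $[-1,1]$ that is Lipschitz on $\R$. We put $\mu_2=\int v^2K(v)\dd v$.
\item[A5] We have $n^{1/5}h\to c_h\in(0,\infty)$ and $J\asymp n^{1/6}$.
\end{description}

Our benchmark is an oracle that knows the true weights and all components but one. Let $\check\alpha_j(y)$ be the level $f$ in the minimiser $\vartheta=(f,g)\in\R^{2q}$ of
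\[
\sum_iK_{ij}(y)\Big|\alpha^+(X_i)D_i-\alpha^*-\sum_{l\ne j}\alpha_l(X_{il})-U_{ij}(y)\vartheta\Big|^2_{W(\alpha(X_i))}.
\]
This is a local linear scoring step for $\alpha_j$ started at the truth. Put $\check\alpha=\alpha^*+\sum_j\check\alpha_j$, and let
\[
I_j(x_j)=\int W(\alpha(x))\,p(x)\dd x_{-j}
\]
be the information density for $\alpha_j$, where $\mathrm dx_{-j}$ integrates out all other coordinates.

\begin{theorem}[Smooth backfitting without exposure]\label{thm:sbf}
Assume A1--A5. With probability tending to one, \eqref{eq:crit}--\eqref{eq:constr} has a unique solution and the backfitting iteration converges to it geometrically in $\mathcal H$. Moreover,
\begin{equation}\label{eq:oracle}
\Big\|\hat\alpha-\frac{\check\alpha}{\int\check\alpha^+}\Big\|_\infty=o_P(n^{-2/5}),\qquad
\|\hat\alpha-\alpha\|_\infty=O_P\big(n^{-2/5}\sqrt{\log n}\big).
\end{equation}
For $j=0,\dots,d$ let $x_j\in(0,1)$ be a Lebesgue point of $I_j$. Almost every point qualifies, and every point does if $E$ is continuous. Then, jointly in $j$ and with independent limits,
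\[
n^{2/5}\{\hat\alpha_j(x_j)-\alpha_j(x_j)\}\to
\mathcal N\Big(c_h^2b_j(x_j),\ c_h^{-1}\int K(v)^2\dd v\ I_j(x_j)^{-1}\Big)
\]
in distribution, where
\[
b_j(x_j)=\frac{\mu_2}2\Big\{\alpha_j''(x_j)-\int\alpha_j''-\alpha_j(x_j)\sum_{l=0}^d\int(\alpha_l^+)''\Big\}.
\]
\end{theorem}

Appendix \ref{app:sbf} contains the proof. The last two terms of $b_j$ come from the normalisations in A2.

\begin{remark}
The unobserved exposure can now be estimated. For bounded $\psi$, \eqref{eq:law} and \eqref{eq:oracle} give
\[
\frac{\sum_i\psi(X_i)/\hat\alpha^+(X_i)}{\sum_i1/\hat\alpha^+(X_i)}=\frac{\int\psi E}{\int E}+O_P\big(n^{-2/5}\sqrt{\log n}\big).
\]
When $Y$ is an at-risk indicator, the limit is the mean of $\psi$ over the person-time of the whole population.
\end{remark}

\begin{remark}
The missing exposure is paid for in the variance. The Poisson likelihood with known exposure has the diagonal part of $W$ as its information, and we lose the term of rank one. The loss is large when the causes are nearly proportional.
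\end{remark}

\begin{remark}
The rate cannot be improved, and it cannot be kept at a flat slice. Fix $u\in(0,1)$, a vector $v\ne0$ and a smooth compactly supported $\phi$ with $\phi(0)=1$ and $\int\phi=0$. Perturb a twice continuously differentiable $\alpha$ by $\delta^2\phi((x_j-u)/\delta)v$, and adjust $E$ so that $p$ is unchanged. Second derivatives stay bounded. The Kullback--Leibler divergence between the two samples is at most
\[
Cn\delta^4\int\phi((x_j-u)/\delta)^2\,|\alpha(x)\wedge v|^2\dd x .
\]
This is $O(n\delta^5)$ in general. It is $O(n\delta^7)$ if $\pi=v$ on the slice $x_j=u$. By Le Cam's two-point argument no estimator of $\alpha_j(u)$ has error $o_P(n^{-2/5})$ under both hazards when $\delta=n^{-1/5}$. At a flat slice, $\delta=n^{-1/7}$ rules out even $o_P(n^{-2/7})$.
\end{remark}

\section{Hazards with interactions}

Let $\mathcal C$ be a family of sets with union $\{0,\dots,d\}$, none of which contains another. Let $\mathcal M_{\mathcal C}$ be the space of functions $\sum_{S\in\mathcal C}f_S(x_S)$, and put $r=\max_{S\in\mathcal C}|S|$. For an integer $s\ge1$, let $\mathcal A$ be the set of all $\alpha\in C^s(\X,(0,\infty)^q)$ with entries in $\mathcal M_{\mathcal C}$ and $\int\alpha^+=1$. It carries the $C^s$ topology. Identification now refers to competitors in $\mathcal A$. Stability means \eqref{eq:stable} for all $\beta\in\mathcal M_{\mathcal C}^q$ with square integrable terms and $\int\beta^+=0$.

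\begin{theorem}[Which structures need the exposure]\label{thm:int}
Assume A1.
\begin{enumerate}
\item[(a)] If some coordinate belongs to every $S\in\mathcal C$, then no $\alpha\in\mathcal A$ is identified.
\item[(b)] Otherwise the stable hazards form an open and dense subset of $\mathcal A$. For each $L$ there is an estimator $\bar\alpha$, based on the event records alone, such that
\[
\|\bar\alpha-\alpha\|=O_P\big(n^{-s/(2s+r)}\big)
\]
for every stable $\alpha\in\mathcal A$ with $\|\alpha\|_{C^s}\le L$ and $\min_k\inf\alpha^k\ge1/L$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:int} contains the proof. The rate is the usual one for interactions of order $r$ \citep{Stone}. The estimator $\bar\alpha$ is a least squares fit over a finite net and is not meant for computation.

\begin{remark}
Part (b) covers the model with all interactions up to order $r$, for every $r\le d$. Part (a) covers the unstructured model. It also covers the model $\sum_{j=1}^d\alpha_j(t,z_j)$ that \citet{BHMN} suggest as an extension. For that model Theorem \ref{thm:id} can be applied at each fixed $t$. If three covariates satisfy the condition of Remark \ref{rem:three} at each time, the hazards are identified up to a common factor $w(t)$. All hazard ratios at a given time are then identified.
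\end{remark}

\appendix
\section{Appendix}

The letters $c$ and $C$ in inequalities denote positive constants that may change from line to line.

\subsection{Identification and stability}\label{app:id}

Let $V$ be the span of the values of $\alpha$, and let $V_j$ be the span of the increments of $\alpha_j$. Since $\alpha_j$ is centred, it takes values in $V_j$. We write $\Delta f_j$ for an increment $f_j(u)-f_j(u')$. For additive $f$ and $g$, the mixed difference of a product $fg$ in two coordinates $j\ne l$ equals $\Delta f_j\Delta g_l+\Delta f_l\Delta g_j$. It vanishes if $fg$ is additive.

\begin{lemma}\label{lem:one}
Assume A2 and that there is no flat interval. Let $\beta$ be continuous and additive with $\alpha\wedge\beta=0$. If $\beta_j-\kappa\alpha_j$ is constant for one active $j$ and some $\kappa\in\R$, then $\beta=\kappa\alpha$.
\end{lemma}

\begin{proof}
We may take $\kappa=0$. Suppose that $v=\beta(x)\ne0$ for some $x$. Then $\alpha$ is parallel to $v$ on the line through $x$ in direction $j$, so $V_j=\R v$. The same applies at every point where $\beta\ne0$. Hence $\beta=fv$ with $f$ real and additive, and $f\phi=0$ for the additive function $\phi=v\wedge\alpha$. In particular $\phi$ vanishes near $x$.

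If $\phi$ depended on at most one coordinate, it would vanish on an interval of slices, and these would be flat. So two of its components $\phi_l,\phi_{l'}$ are non-constant. Fixing a non-zero $\Delta\phi_{l'}$ in $\Delta f_l\Delta\phi_{l'}+\Delta f_{l'}\Delta\phi_l=0$ shows that $|\Delta f_l|\le C|\Delta\phi_l|$ for all increments. By continuity we can change the $l$th coordinate of $x$ to obtain a point $y$ with $0<|\phi(y)|<|f(x)|/C$. Then $f(y)\phi(y)\ne0$, a contradiction.
\end{proof}

\begin{proposition}[Uniqueness]\label{prop:unique}
Assume A2, that there is no flat interval and that $\alpha$ is not conic. Then every continuous additive $\beta$ with $\alpha\wedge\beta=0$ is a constant multiple of $\alpha$.
\end{proposition}

\begin{proof}
Write $\beta=w\alpha$. As there is no flat interval, $\dim V\ge2$ and at least two coordinates are active. For inactive $j$, each $\Delta\beta_j$ is parallel to all values of $\alpha$ and hence zero.

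Let $L_j\subset V\times V$ be the span of the pairs $(\Delta\alpha_j,\Delta\beta_j)$. Mixed differences of $\alpha\wedge\beta=0$ give
\begin{equation}\label{eq:cross}
a\wedge b'=b\wedge a'\qquad\text{for }(a,b)\in L_j,\ (a',b')\in L_l,\ j\ne l .
\end{equation}
Put $V_{-j}=\sum_{l\ne j}V_l$. If $(0,b)\in L_j$, then $b$ is parallel to every vector of $V_{-j}$. So if $\dim V_{-j}\ge2$, the space $L_j$ is the graph of a linear map $B_j:V_j\to V$.

\emph{Case 1: some $j$ has $\dim V_j=1$ and $\dim V_{-j}\ge2$.} Let $v$ span $V_j$. Along a line in direction $j$ we have $(\alpha(x)+tv)\wedge(\beta(x)+tB_jv)=0$ for all $t$ in an interval. The coefficient of $t^2$ gives $v\wedge B_jv=0$, and Lemma \ref{lem:one} applies.

\emph{Case 2: some $V_j$ is a line, and Case 1 does not occur.} Then $V_{-j}$ is a line. So $V_l$ is a line for every active $l$, and therefore so is $V_{-l}$.

If at least three coordinates are active, all these lines coincide. Thus $\alpha=\alpha^*+Fv$ with $F$ real and additive and with $\alpha^*,v$ linearly independent. Both $w$ and $wF$ are then additive, so $\Delta w_j\Delta F_l+\Delta w_l\Delta F_j=0$. This gives $\Delta w_j=\kappa_j\Delta F_j$ for all $j$, with $\kappa_j+\kappa_l=0$ for distinct active $j,l$. Three active coordinates force these constants to vanish, and $w$ is constant.

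If exactly two coordinates are active, then $\alpha=\alpha^*+F_j(x_j)v_j+F_l(x_l)v_l$. Two lines in a plane form a conic, so $\alpha^*,v_j,v_l$ must be linearly independent. Hence $w$, $wF_j$ and $wF_l$ are additive, and mixed differences show that $w$ is constant.

\emph{Case 3: $\dim V_j\ge2$ for all active $j$.} All maps $B_j$ exist. By Lemma \ref{lem:one} we may assume that, for each active $j$, the map $B_j$ is not a multiple of the identity. Then $a\wedge B_ja\ne0$ for all $a$ in a non-empty open subset of $V_j$. For such $a$ and any other active $l$, \eqref{eq:cross} gives $a\wedge B_ja\wedge a'=0$ for all $a'\in V_l$. So $V_l$ is spanned by $a$ and $B_ja$. It follows that all active $V_j$ equal one plane $P$, and that $B_jP\subset P$.

Modulo $P$, both $\alpha$ and $\beta$ are constant. If $\alpha^*\notin P$, this makes $w$ constant. Otherwise $V=P$, and we identify $\wedge$ with a determinant on $P$. Now \eqref{eq:cross} says that $B_l=(\operatorname{tr}B_j)\Id-B_j$ for distinct active $j,l$. With three active coordinates this forces $B_j$ to be a multiple of the identity, which we excluded.

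So exactly two coordinates $j,l$ are active. After subtracting a multiple of $\alpha$ from $\beta$, the map $B=B_j=-B_l$ has trace zero and is non-zero. Put $a=\alpha^*+\alpha_j(x_j)$ and $b=-\alpha_l(x_l)$. Then $\alpha=a-b$ and $\beta=B(a+b)+e$ for a constant $e\in P$. Zero trace implies $\det(a,Bb)=\det(b,Ba)$, and hence
\begin{equation}\label{eq:conic}
\det\big(a-b,\,B(a+b)+e\big)=Q(a)-Q(b),\qquad Q(y)=\det(y,By+e).
\end{equation}
The left side vanishes, so $Q$ takes one and the same value on both curves. Since $B\ne0$ has trace zero, $Q$ is not constant. Thus $\alpha$ is conic, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
(b) Proposition \ref{prop:unique} gives sufficiency. For the negative statements it is enough to find a continuous additive $\beta$, pointwise parallel to $\alpha$, that is not a constant multiple of it. Then $\alpha+\varepsilon\beta$, renormalised, is a competitor for small $\varepsilon$.

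Given a flat interval in coordinate $j$, take $\beta=\phi(x_j)\pi(x)$ with a bump $\phi$ supported inside the interval. This function depends on $x_j$ only.

Now let $\alpha$ be conic with no flat slice. Suppose first that $V_j=V_l=V$. Up to an additive constant, the polynomial defining the conic has the form $Q$ in \eqref{eq:conic}, with $\operatorname{tr}B=0$ and $(B,e)\ne0$. So $\beta=B(a+b)+e$ is parallel to $\alpha$. If $\beta=\kappa\alpha$, then $B=\kappa\,\Id$, so $\kappa=0$, $B=0$ and $e=0$, which is impossible.

Otherwise one of the curves is a segment, and the conic contains the line through it. The other curve does not meet this line, since a common point would give a flat slice. So the other curve lies on a second line. If the lines are parallel, then $\alpha=\alpha^*+(F_j+F_l)v$ and we take $\beta=(F_j-F_l)\alpha$. If not, we can absorb $\alpha^*$ and write $\alpha=F_jv_j+F_lv_l$. A zero of $F_j$ or $F_l$ would give a flat slice, so we may take $\beta=\alpha/(F_jF_l)=v_j/F_l+v_l/F_j$.

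(a) Let $G=|\alpha|^2\Id-\alpha\alpha^T$, so that $|\alpha\wedge b|^2=b^TGb$. The continuous matrix function $G_j(x_j)=\int G\dd x_{-j}$ is singular exactly at the flat slices. Assume that there is no flat slice and that $\alpha$ is not conic. Then
\begin{equation}\label{eq:Gj}
G_j(u)\ge c\,\Id\qquad\text{for all }j\text{ and }u.
\end{equation}
If \eqref{eq:stable} fails, there are additive $\beta_m$ with $\|\beta_m\|=1$, $\int\beta_m^+=0$ and $\|\alpha\wedge\beta_m\|\to0$. Then $G\beta_m\to0$ in $L^2$. Write $\beta_m$ with centred components, which are orthogonal and hence bounded in $L^2$. Integration over $x_{-j}$ gives
\[
G_j\beta_{m,j}+\int G\Big(\beta_m^*+\sum_{l\ne j}\beta_{m,l}\Big)\dd x_{-j}\to0\qquad\text{in }L^2 .
\]
The integrals are bounded and equicontinuous in $x_j$, because $G$ is uniformly continuous. By the Arzel\`a--Ascoli theorem and \eqref{eq:Gj}, a subsequence of $\beta_m$ converges in $L^2$ to a continuous additive $\beta$. It satisfies $\|\beta\|=1$, $\int\beta^+=0$ and $\alpha\wedge\beta=0$. This contradicts Proposition \ref{prop:unique}.

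Conversely, suppose that $\pi=v$ on the slice $x_j=u$. Take $\beta_m=\phi_m(x_j)v$ with $\|\phi_m\|=1$, $\int\phi_m=0$ and supports shrinking to $u$. Then $\|\alpha\wedge\beta_m\|\to0$, so $\alpha$ is not stable. A conic $\alpha$ without flat slices is not identified by (b), and hence not stable.
\end{proof}

\subsection{Asymptotic theory for the smooth backfitting estimator}\label{app:sbf}

Assumptions A1--A5 are in force. By Theorem \ref{thm:id} and its proof, \eqref{eq:stable} and \eqref{eq:Gj} hold. We first treat the pilot, then the backfitting operator, and finally the stochastic and bias parts.

\begin{proposition}[Pilot estimator]\label{prop:pilot}
We have $\|\tilde\alpha-\alpha\|_\infty=O_P(n^{-1/4})$.
\end{proposition}

\begin{proof}
Decompose a function in $\mathcal S$ or $\mathcal T$ orthogonally into its mean, main effects and two-factor interactions. Each term is piecewise polynomial of bounded degree. Hence $\|\beta\|_\infty^2\le CJ\|\beta\|^2$ on $\mathcal S$ and $\|\psi\|_\infty^2\le CJ^2\|\psi\|^2$ on $\mathcal T$. So the pointwise sums of squares of orthonormal bases of these spaces are at most $CJ$ and $CJ^2$.

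The criterion in \eqref{eq:pilot} is $\|\hat T\beta\|^2$, where $\hat T\beta=\sum_\nu\psi_\nu\,n^{-1}\sum_i\psi_\nu(X_i)D_i\wedge\beta(X_i)$. The mean of $\hat T\beta$ is $T\beta=\Pi(g\,\alpha\wedge\beta)$. Here $\Pi$ is the entrywise projection onto $\mathcal T$, and $g=p/\alpha^+$ is bounded away from zero and infinity.

Let $\alpha_{(J)}\in\mathcal S$ be the interpolant of $\alpha$, rescaled so that $\int\alpha_{(J)}^+=1$. Then $\|\alpha_{(J)}-\alpha\|_\infty\le CJ^{-2}$. Take $\beta\in\mathcal S$ with $\int\beta^+=0$. The entries of $\psi=\alpha_{(J)}\wedge\beta$ lie in $\mathcal T$, so $\|\Pi(g\psi)\|\,\|\psi\|\ge\int g|\psi|^2\ge c\|\psi\|^2$. With \eqref{eq:stable} we obtain, for large $n$,
\[
\|T\beta\|\ge c\|\alpha\wedge\beta\|-CJ^{-2}\|\beta\|\ge c\|\beta\| .
\]
The expected squared Hilbert--Schmidt norm of $\hat T-T$ on $\mathcal S$ is at most $CJ^3/n\to0$. So $\hat T$ satisfies a lower bound of the same form with probability tending to one. Further, $\mathbb E\|\hat T\alpha_{(J)}\|^2\le CJ^{-4}+CJ^2/n=O(n^{-2/3})$. Therefore
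\[
\|\tilde\alpha-\alpha_{(J)}\|\le C\|\hat T(\tilde\alpha-\alpha_{(J)})\|\le2C\|\hat T\alpha_{(J)}\|=O_P(n^{-1/3}).
\]
Passing to the supremum norm costs a factor $CJ^{1/2}$, which gives the claim.
\end{proof}

Put $W_i=W(\alpha(X_i))$ and $\zeta_i=W_i\{\alpha^+(X_i)D_i-\alpha(X_i)\}$. This is the multinomial score. It is bounded, and given $X_i$ it has mean zero and covariance $W_i$. Let
\[
\xi_j(y)=\frac1n\sum_iK_{ij}(y)U_{ij}(y)^T\zeta_i .
\]
Let $\check M_j$ and $\check S_{jl}$ be $\hat M_j$ and $\hat S_{jl}$ with $W_i$ in place of $\tilde W_i$. Their expectations $M_j$ and $S_{jl}$ are uniformly bounded, because $p$ is bounded.

All kernel sums below are Lipschitz in their arguments, with constants polynomial in $n$. Uniform deviation bounds therefore follow from Bernstein's inequality on a grid of polynomial size. A kernel average of bounded \textit{i.i.d.}\ terms deviates from its mean by $O_P(\{\log n/(nh)\}^{1/2})$ with one kernel factor, and by $O_P(\{\log n/(nh^2)\}^{1/2})$ with two. Together with Proposition \ref{prop:pilot} this gives
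\begin{equation}\label{eq:unif}
\begin{gathered}
\|\hat M_j-M_j\|_\infty+\|\check M_j-M_j\|_\infty+\|\hat S_{jl}-S_{jl}\|_\infty=O_P(n^{-1/4}),\\
\|\xi_j\|_\infty=O_P\big(h^2\sqrt{\log n}\big).
\end{gathered}
\end{equation}

Define $(\hat A\theta)_j=\hat M_j\theta_j+\sum_{l\ne j}\int\hat S_{jl}(\cdot,y')\theta_l(y')\dd y'$, and define $A$ likewise from $M_j$ and $S_{jl}$. Up to a constant, \eqref{eq:crit} equals $\langle\theta,\hat A\theta\rangle-2\langle\theta,\hat O\rangle$. Let $\mathcal H_0$ be the subspace on which all integrals in \eqref{eq:constr} vanish. Its orthogonal complement consists of constant functions.

\begin{proposition}[Backfitting operator]\label{prop:op}
With probability tending to one the following hold.
\begin{enumerate}
\item[(i)] $\langle\theta,\hat A\theta\rangle\ge c\|\theta\|^2$ for all $\theta\in\mathcal H_0$, and $\hat M_j(y)\ge c\,\Id$ for all $j$ and $y$.
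\item[(ii)] There is a unique $\hat\theta$, and the iteration converges to it geometrically.
\item[(iii)] If $\delta\in\mathcal H_0$ and $\hat A\delta-\rho\perp\mathcal H_0$, then $\|\delta\|_\infty\le C\|\rho\|_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) With $F(x)=\sum_jf_j(x_j)$ and $v=(u-x)/h$,
\[
\langle\theta,A\theta\rangle=\iint\Big|F(x)+\sum_jv_jg_j(x_j)\Big|^2_{W(\alpha(u))}\prod_jK_h(x_j,u_j)\,p(u)\dd u\dd x .
\]
Use $p\ge c$ and $K_h(x_j,u_j)\ge h^{-1}K(v_j)$. Then replace $W(\alpha(u))$ by $W(\alpha(x))$, at a cost of $O(h)\|\theta\|^2$. For $h\le1/2$ and each $x$, the range of $v$ contains an orthant of $[-1,1]^{d+1}$. On each orthant the Gram matrix of $1,v_0,\dots,v_d$ under $\prod_jK(v_j)$ is positive definite. Also $|b|^2_{W(\alpha(x))}\ge c|\alpha(x)\wedge b|^2$, by compactness of $\X$. Thus
\[
\langle\theta,A\theta\rangle\ge c\Big(\|\alpha\wedge F\|^2+\sum_j\|\alpha\wedge g_j\|^2\Big)-O(h)\|\theta\|^2 .
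\]
On $\mathcal H_0$ we have $\int F^+=0$ and $\|F\|^2=\sum_j\|f_j\|^2$. By \eqref{eq:stable} and \eqref{eq:Gj}, the right side is at least $c\|\theta\|^2$ for large $n$. Next, $I_j\ge cG_j\ge c\,\Id$, so the same Gram matrix argument yields
\begin{equation}\label{eq:Mj}
M_j(y)=\int K_h(y,u)U(y,u)^TI_j(u)U(y,u)\dd u\ge c\,\Id .
\end{equation}
By \eqref{eq:unif}, both bounds carry over to $\hat A$ and $\hat M_j$, and $\hat A$ is bounded.

(ii) Existence and uniqueness follow from (i). On $\mathcal H_0$ the norm $|e|_{\hat A}=\langle e,\hat Ae\rangle^{1/2}$ is equivalent to $\|e\|$. Let $e$ and $e'$ be the errors before and after one cycle, and let $e^{(j)}$ be the error after updating block $j$. Then $e^{(j)}$ is $\hat A$-orthogonal to block $j$ of $\mathcal H_0$. Pythagoras' theorem at each step gives $|e|_{\hat A}^2-|e'|_{\hat A}^2\ge c\|e-e'\|^2$. Orthogonality also gives
\[
|e'|_{\hat A}^2=\sum_j\big\langle e_j',\,(\hat A(e'-e^{(j)}))_j\big\rangle\le C\|e'\|\,\|e-e'\| .
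\]
Hence $|e'|_{\hat A}^2\le C(|e|_{\hat A}^2-|e'|_{\hat A}^2)$, so each cycle is a strict contraction.

(iii) By (i), $\|\delta\|\le C\|\rho\|$. The function $\ell=\hat A\delta-\rho$ is constant, so $\|\ell\|_\infty\le C\|\ell\|\le C\|\rho\|$. The claim follows from $\delta_j=\hat M_j^{-1}(\rho_j+\ell_j-\sum_{l\ne j}\int\hat S_{jl}\delta_l)$ and the boundedness of $\hat S_{jl}$.
\end{proof}

\begin{lemma}[Effect of the pilot]\label{lem:score}
Let $\hat\xi_j=n^{-1}\sum_iK_{ij}U_{ij}^T\tilde W_i\{R_i-\alpha(X_i)\}$. Then $\|\hat\xi_j-\xi_j\|_\infty=o_P(h^2)$.
\end{lemma}

\begin{proof}
Put $\varepsilon_n=n^{-1/4}\log n$. With probability tending to one, $\tilde\alpha$ lies in $\mathcal B=\{\beta\in\mathcal S:\|\beta-\alpha\|_\infty\le\varepsilon_n\}$. For fixed $\beta\in\mathcal B$ the variable
\[
\eta_i(\beta)=W(\beta(X_i))\{\beta^+(X_i)D_i-\alpha(X_i)\}-\zeta_i
\]
is bounded by $C\varepsilon_n$. Since $W(\beta)\beta=0$, its conditional mean given $X_i$ is
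\[
W(\beta)(\alpha-\beta)\,\frac{\beta^+-\alpha^+}{\alpha^+}\,(X_i)=O(\varepsilon_n^2).
\]
The space $\mathcal S$ has dimension $O(J)$, and $\eta_i$ is Lipschitz in $\beta$. So it suffices to consider an $n^{-2}$-net of $\mathcal B\times[0,1]$, which needs at most $\exp(CJ\log n)$ elements. Bernstein's inequality gives
\[
\sup_{\beta\in\mathcal B}\Big\|\frac1n\sum_iK_{ij}U_{ij}^T\eta_i(\beta)\Big\|_\infty
=O_P\Big(\varepsilon_n^2+\varepsilon_n\sqrt{\frac{J\log n}{nh}}\Big)=o_P(h^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sbf}]
The first statement is Proposition \ref{prop:op}(ii). For the rest we show that the oracle nearly solves the backfitting equations.

\emph{Expansion of the oracle.} Let $\omega_j(y,u)=\alpha_j(u)-\alpha_j(y)-\alpha_j'(y)(u-y)$ and
\[
b_{n,j}(y)=M_j(y)^{-1}\int K_h(y,u)U(y,u)^TI_j(u)\,\omega_j(y,u)\dd u .
\]
Then $\|b_{n,j}\|_\infty\le Ch^2$. At an interior Lebesgue point $y$ of $I_j$, \eqref{eq:Mj} and Taylor's formula give
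\begin{equation}\label{eq:leb}
M_j(y)\to\diag\big(I_j(y),\mu_2I_j(y)\big),\qquad h^{-2}b_{n,j}(y)\to\big(\tfrac12\mu_2\alpha_j''(y),\,0\big).
\end{equation}
By dominated convergence the second limit also holds in $L^1$. Since $\omega_j=O(h^2)$ on the support of the kernel, we have, uniformly in $y$,
\begin{equation}\label{eq:rem}
\frac1n\sum_iK_{ij}(y)U_{ij}(y)^TW_i\,\omega_j(y,X_{ij})=M_j(y)b_{n,j}(y)+o_P(h^2),
\end{equation}
and the same holds with $\tilde W_i$ in place of $W_i$. Let $\chi_j$ be the first $q$ entries of $M_j^{-1}\xi_j+b_{n,j}$. The normal equations of the oracle, with \eqref{eq:unif} and \eqref{eq:rem}, give $\check\alpha_j=\alpha_j+\chi_j+o_P(h^2)$ uniformly. The integral $\int M_j^{-1}\xi_j$ is an average of bounded centred \textit{i.i.d.}\ variables and hence $O_P(n^{-1/2})$. Therefore
\begin{equation}\label{eq:mean}
\int\chi_j=\tfrac12h^2\mu_2\int\alpha_j''+o_P(h^2).
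\end{equation}

\emph{The residual.} Put $\theta_j^\circ=(\alpha_j,h\alpha_j')$, with $\alpha^*$ added to the level of $\theta_0^\circ$. Let $\bar\theta_j=\theta_j^\circ+M_j^{-1}\xi_j+b_{n,j}$. Using $\int K_h(y,u)\dd y=1$, we obtain
\begin{align*}
(\hat O-\hat A\bar\theta)_j={}&\Big\{\hat\xi_j+\frac1n\sum_iK_{ij}U_{ij}^T\tilde W_i\,\omega_j(\cdot,X_{ij})-\hat M_j(M_j^{-1}\xi_j+b_{n,j})\Big\}\\
&-\sum_{l\ne j}\int\hat S_{jl}(\cdot,y')M_l(y')^{-1}\xi_l(y')\dd y'
-\sum_{l\ne j}\frac1n\sum_iK_{ij}U_{ij}^T\tilde W_i\,e_l(X_{il}),
\end{align*}
where $e_l(u)=\int K_h(y,u)\{U(y,u)b_{n,l}(y)-\omega_l(y,u)\}\dd y$.

The term in braces is uniformly $o_P(h^2)$ by Lemma \ref{lem:score}, \eqref{eq:unif} and \eqref{eq:rem}.

In the second term, \eqref{eq:unif} lets us replace $\hat S_{jl}$ by $S_{jl}$ with error $o_P(h^2)$. What remains is an average of bounded centred \textit{i.i.d.}\ variables, and is uniformly $O_P(\{\log n/n\}^{1/2})$.

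For the third term we have $\|e_l\|_\infty\le Ch^2$, and we claim that $\int|e_l|=o(h^2)$. Replacing $b_{n,l}$ by $h^2(\mu_2\alpha_l''/2,0)$ changes $e_l$ by $o(h^2)$ in $L^1$. After this replacement, uniform continuity of $\alpha_l''$ shows that $e_l=o(h^2)$ uniformly on $[h,1-h]$. The boundary contributes $O(h^3)$, which proves the claim. As $p$ is bounded, $n^{-1}\sum_iK_{ij}(y)|e_l(X_{il})|$ has mean at most $C\int|e_l|$. Its uniform deviation is $O_P(h^2\{\log n/(nh)\}^{1/2})$. Altogether $\|\hat O-\hat A\bar\theta\|_\infty=o_P(h^2)$.

\emph{The constraints.} Let $\tau=\sum_j\int\chi_j^+$, which is $O_P(h^2)$ by \eqref{eq:mean}. Obtain $\theta'$ from $\bar\theta-\tau\theta^\circ$ by moving the means of the levels $f_1,\dots,f_d$ into $f_0$. Then $\theta'$ satisfies \eqref{eq:constr}, and moving constants does not affect $\hat A\theta$. Since $\tilde W_i\alpha(X_i)=\tilde W_i(\alpha-\tilde\alpha)(X_i)$, we have $\|\hat A\theta^\circ\|_\infty=O_P(n^{-1/4}+h^2)$. Hence $\rho=\hat O-\hat A\theta'$ is uniformly $o_P(h^2)$. Proposition \ref{prop:op}(iii), applied to $\delta=\hat\theta-\theta'$, now gives uniformly
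\[
\hat\alpha=\alpha+\sum_j\chi_j-\tau\alpha+o_P(h^2),\qquad
\hat\alpha_j=\alpha_j+\chi_j-\int\chi_j-\tau\alpha_j+o_P(h^2).
\]
The first expansion implies \eqref{eq:oracle}, because $\int\check\alpha^+=1+\tau+o_P(h^2)$ and $\|\chi_j\|_\infty=O_P(h^2\sqrt{\log n})$.

\emph{The limit law.} In the second expansion, \eqref{eq:leb} and \eqref{eq:mean} produce the bias $h^2b_j(x_j)$. At a Lebesgue point,
\[
nh\operatorname{Var}\xi_j(x_j)\to\diag\Big(I_j(x_j)\int K^2,\ I_j(x_j)\int v^2K^2\Big).
\]
For $j\ne l$ the covariance of $\xi_j(x_j)$ and $\xi_l(x_l)$ is $O(1/n)$. The summands of $\sqrt{nh}\,\xi_j$ are bounded by $C(nh)^{-1/2}$. The Lindeberg--Feller theorem and \eqref{eq:leb} complete the proof.
\end{proof}

\subsection{Theory for hazards with interactions}\label{app:int}

We prove uniqueness on finite grids for two causes and then average over grids. Put $N=2d+3$ and $[N]=\{1,\dots,N\}$. Let $\mathcal M$ be a linear space of functions on a finite grid $\Gamma$. For $a\in\mathcal M^2$ define $T_a:\mathcal M^2\to\R^\Gamma$ by $T_ab=a^1b^2-a^2b^1$. We call $a$ \emph{rigid} if the kernel of $T_a$ is one-dimensional, and hence equal to $\R a$. The non-rigid $a$ form an algebraic set that is invariant under $GL_2(\R)$.

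The next proof differentiates a kernel of locally constant dimension. Arguments of this kind are familiar from generic rigidity, see for example \citet{Connelly}.

\begin{lemma}\label{lem:grid}
Suppose that no coordinate belongs to every $S\in\mathcal C$. For the space $\mathcal M_{\mathcal C}$ on $[N]^{d+1}$ there is a rigid $a$ such that $a^1$ has no zero.
\end{lemma}

\begin{proof}
First let $2\le m\le d+1$ and $\Gamma=[N]^m$, and let $\mathcal M$ be the space of sums of functions of $m-1$ coordinates. Since $N>2m$,
\begin{equation}\label{eq:dim}
2\dim\mathcal M\le2mN^{m-1}<|\Gamma| .
\end{equation}
Let $\mathcal R_a$ be the range of $T_a$. For $F\subset\Gamma$ put $\varrho(F)=\max_a\dim(1_F\mathcal R_a)$. Call $a$ generic if $a^1$ has no zero and $a$ attains all these maxima. This holds outside a proper algebraic subset. We show that a generic $a$ is rigid.

Let $T_ab=0$, so that $b=wa$ for a function $w$ on $\Gamma$. The rank of $T_a$ is maximal and hence locally constant. For any $\dot a\in\mathcal M^2$ there is thus a smooth curve $b_t$ in the kernel of $T_{a+t\dot a}$ with $b_0=b$. Differentiating at $t=0$ gives $wT_a\dot a=T_a\dot b$. So $w\mathcal R_a\subset\mathcal R_a$, and the same holds for polynomials in $w$. Every level set of $w$ therefore belongs to the Boolean algebra
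\[
\mathcal F=\{F:1_F\mathcal R_a\subset\mathcal R_a\}=\{F:\varrho(F)+\varrho(\Gamma\setminus F)=\varrho(\Gamma)\}.
\]
The second description does not involve $a$. It shows that $\mathcal F$ is invariant under permutations of the coordinates and of the levels of each coordinate, as these preserve $\mathcal M$.

The space $\mathcal R_a$ contains $a^1=T_a(0,1)$, which has no zero. If all atoms of $\mathcal F$ were singletons, we would get $\mathcal R_a=\R^\Gamma$, contrary to \eqref{eq:dim}. So some atom contains points $x,y$ with $x_j\ne y_j$ for some $j$. Exchanging the level $y_j$ with a third level fixes $x$ and hence preserves this atom. The atom thus contains two points that differ in exactly one coordinate. By symmetry every such pair lies in a common atom. Hence $\Gamma$ is the only atom, and $w$ is constant.

Now consider $\mathcal M_{\mathcal C}$. Given $j$, choose $S\in\mathcal C$ with $j\notin S$. By maximality of $S$, no member of $\mathcal C$ contains $S\cup\{j\}$. Let $S'$ be a minimal subset of $S\cup\{j\}$ that is contained in no member. Then $j\in S'$ and $m=|S'|\ge2$. Fixing the coordinates outside $S'$ maps $\mathcal M_{\mathcal C}$ onto the space $\mathcal M$ above. For $a$ outside a proper algebraic subset, all these finitely many restrictions are generic. If $wa\in\mathcal M_{\mathcal C}^2$, then $w$ does not depend on $x_j$, for any $j$. So $a$ is rigid.
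\end{proof}

A \emph{grid through} $x\in\X$ is a product of $d+1$ sets of $N$ points in $[0,1]$ that contains $x$. We identify it with $[N]^{d+1}$ so that $x$ is the corner $(1,\dots,1)$. Let $\mathcal P$ be the space of $\R^2$-valued polynomials with entries in $\mathcal M_{\mathcal C}$ and degree at most $(d+2)(N-1)$ in each variable.

\begin{lemma}\label{lem:every}
Under the condition of Lemma \ref{lem:grid}, let $a:\X\to\R^2$ be Lipschitz with entries in $\mathcal M_{\mathcal C}$. For almost every $P\in\mathcal P$ the following holds. Through each $x\in\X$ with $(a+P)(x)\ne0$ there is a grid on which $a+P$ is rigid.
\end{lemma}

\begin{proof}
Choose $2d+3$ disjoint subsets of $[0,1]$ with $N-1$ points each. For any $x$, at least $d+2$ of them contain no coordinate of $x$. It is therefore enough to fix $d+2$ of the sets, say $\Lambda_1,\dots,\Lambda_{d+2}$, and to treat the points $x$ whose coordinates avoid them.

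Consider the grids $\Gamma_\nu(x)=\prod_j(\{x_j\}\cup\Lambda_\nu)$. Let $\mathcal Z$ be the space of tuples $(a_1,\dots,a_{d+2})$ of elements of $\mathcal M_{\mathcal C}^2$ on $[N]^{d+1}$ that have a common value $v$ at the corner. Restriction to the grids defines a linear map $\mathrm{ev}_x:\mathcal P\to\mathcal Z$ that depends smoothly on $x$.

This map is onto. Let $\sigma_\nu$ act on each coordinate $j$ by fixing $\Lambda_\nu$ and sending all other values to $x_j$. The function $v+\sum_\nu(a_\nu\circ\sigma_\nu-v)$ has entries in $\mathcal M_{\mathcal C}$ and equals $a_\nu$ on $\Gamma_\nu(x)$. Its terms can be interpolated on $\prod_j(\{x_j\}\cup\bigcup_\nu\Lambda_\nu)$ by polynomials of the permitted degree.

Let $\mathcal Z_0$ be the semialgebraic set of tuples with $v\ne0$ and no rigid member. By Lemma \ref{lem:grid} and $GL_2(\R)$-invariance, for each $v\ne0$ the non-rigid elements form a proper algebraic subset of the affine space of elements with corner value $v$. Given $v$, the $d+2$ members vary freely. Hence $\dim\mathcal Z_0\le\dim\mathcal Z-(d+2)$.

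A polynomial $P$ can fail at $x$ only if $\mathrm{ev}_xP=z-\mathrm{ev}_xa$ for some $z\in\mathcal Z_0$, where $\mathrm{ev}_xa\in\mathcal Z$ is Lipschitz in $x$. Locally in $x$, choose a smooth right inverse of $\mathrm{ev}_x$ and a smooth basis of its kernel. The failing $P$ are then covered by countably many locally Lipschitz images of manifolds of dimension at most
\[
(d+1)+\dim\mathcal Z_0+(\dim\mathcal P-\dim\mathcal Z)<\dim\mathcal P .
\]
They form a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:int}]
(a) Let $j$ belong to every $S$, and let $w$ be smooth, positive and non-constant. Then $w(x_j)\alpha(x)$, renormalised, lies in $\mathcal A$ and has the same cause mix as $\alpha$.

(b) Openness follows from $\|\alpha'\wedge\beta\|\ge\|\alpha\wedge\beta\|-\|\alpha'-\alpha\|_\infty\|\beta\|$.

\emph{Density.} By Lemma \ref{lem:every}, after an arbitrarily small polynomial perturbation and renormalisation, $(\alpha^1,\alpha^2)$ is rigid on some grid through each point of $\X$. We show that this implies stability. Let $\beta\in\mathcal M_{\mathcal C}^q$ have square integrable terms, and put $w=\beta^1/\alpha^1$.

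Fix $x$ and a rigid grid through it. The second smallest singular value of $T_a$ is continuous in $a$, and $a$ always lies in the kernel. So the levels of the grid have relatively open neighbourhoods in $[0,1]$ such that, for all grids $\Gamma$ with levels in these intervals,
\[
\max_{y,y'\in\Gamma}|w(y)-w(y')|^2\le C\sum_{y\in\Gamma}|\alpha(y)\wedge\beta(y)|^2 ,
\]
with $C$ not depending on $\beta$ or $\Gamma$. Draw the levels independently and uniformly from the intervals. Each grid point is then uniform on a box, so the right side has mean at most $C\|\alpha\wedge\beta\|^2$. The points with indices $(1,\dots,1)$ and $(2,\dots,2)$ are independent, and the first is uniform on a neighbourhood $Q_x$ of $x$. Jensen's inequality in the second point gives a number $\kappa_x$ with
\[
\int_{Q_x}|w-\kappa_x|^2\le C\|\alpha\wedge\beta\|^2 .
\]
Finitely many $Q_x$ cover $\X$. For two that overlap, the numbers $\kappa_x$ differ by at most $C\|\alpha\wedge\beta\|$. As $\X$ is connected, $\|w-\kappa\|\le C\|\alpha\wedge\beta\|$ for a single number $\kappa$.

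For every cause, $\beta^k-w\alpha^k=(\alpha^1\beta^k-\alpha^k\beta^1)/\alpha^1$. Hence $\|\beta-\kappa\alpha\|\le C\|\alpha\wedge\beta\|$. If $\int\beta^+=0$, then $|\kappa|=|\int(\beta-\kappa\alpha)^+|$ obeys a bound of the same form. This proves \eqref{eq:stable}.

\emph{The rate.} Let $\mathcal A_L$ be the set of hazards in $\mathcal A$ that satisfy the two bounds involving $L$. By inclusion and exclusion, each $\beta\in\mathcal A_L$ is a fixed linear combination of the restrictions $\beta(x_{S'},0)$ with $S'\subset S\in\mathcal C$. A bounded subset of $C^s([0,1]^r)$ has $\varepsilon$-entropy $O(\varepsilon^{-r/s})$ in the supremum norm \citep{KT}. For $\varepsilon=n^{-s/(2s+r)}$, the set $\mathcal A_L$ therefore contains an $\varepsilon$-net with at most $\exp(Cn\varepsilon^2)$ elements. Let $\bar\alpha$ minimise $\sum_i|D_i-\pi_\beta(X_i)|^2$ over this net.

The variable $|D_i-\pi_\beta(X_i)|^2-|D_i-\pi(X_i)|^2$ is bounded. It has mean $m_\beta=\int|\pi_\beta-\pi|^2p$ and variance at most $Cm_\beta$. By Bernstein's inequality, with probability tending to one its sample mean lies within $m_\beta/2+C\varepsilon^2$ of $m_\beta$ for all $\beta$ in the net. Some element of the net has $m_\beta\le C\varepsilon^2$. Thus $\|\pi_{\bar\alpha}-\pi\|=O_P(\varepsilon)$, and \eqref{eq:lip} gives $\|\bar\alpha-\alpha\|=O_P(\varepsilon)$.
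\end{proof}

\end{document}
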